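\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\sE}{\mathsf E}
\newcommand{\sK}{\mathsf K}
\newcommand{\sR}{\mathsf R}
\newcommand{\sH}{\mathsf H}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ }
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Optimal Mixing Rates for Projected Langevin Monte Carlo under Arbitrary Batch Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case mixing time of projected Langevin Monte Carlo for smooth, possibly non-convex finite-sum potentials under an arbitrary batch distribution. Daeijavad and Asoodeh bounded the $\sE_\gamma$-divergence to stationarity by the $k$th power of a batch-averaged one-step coefficient. We identify the rate $\lambda$ for which the worst-case total variation distance lies between $\lambda^k/2$ and $2\lambda^k$ at every step. We give an explicit formula for $1-\lambda$, accurate up to universal constants for all diameters $D$, step sizes $\eta$, smoothness constants and batch distributions. When all components are $M$-smooth, the mixing time is of order
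$$\Big(1+\frac{D^2}{\eta(1+\Lambda)^2}\Big)\sqrt{1+\Lambda}\;e^{\Lambda/8},\qquad \Lambda=D^2\Big(M+\frac{\eta M^2}{2}\Big).$$
This closes the gap between the best known upper and lower bounds, uniformly in the step size. When the components differ, the mixing time is governed by the mean smoothness for small steps and by the least expansive batch on large domains.
\end{abstract}

\section{Introduction}

Projected Langevin Monte Carlo (P-LMC) is a basic method for sampling on a convex set \cite{BEL}. Each iteration takes a gradient step, adds Gaussian noise, and projects back onto the set. When the potential is a sum of many components, the gradient is computed on a random batch. Without convexity a gradient step can push two trajectories apart, and the amount depends on the batch. The mixing time therefore depends on the batch distribution as well as on the diameter, the step size and the smoothness.

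Daeijavad and Asoodeh \cite[Theorem~1]{DA1} studied this dependence through a strong data-processing inequality (SDPI). They showed that the $\sE_\gamma$-divergence to stationarity after $k$ steps is at most $\rho_{\gamma,\beta}^k$, where $\rho_{\gamma,\beta}$ is a Gaussian contraction coefficient averaged over the batch distribution $\beta$. This coefficient describes crossing the domain in one step, so the resulting mixing bound is exponential in $D^2/\eta$. Their later work \cite{DA2} finds the correct exponent when all components share one smoothness constant.

This paper finds the optimal total variation form of \cite[Theorem~1]{DA1}, under the same hypotheses and for every batch distribution. It also gives the order of the $\sE_\gamma$-mixing time for each fixed $\gamma$.

\para{Contributions.}
Our first contribution is Theorem~\ref{thm:main}. It shows that the worst-case distance to stationarity is within a factor of two of $\lambda^k$, and that
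$$1-\lambda\asymp p/m$$
with universal constants. Here $p$ is a Gaussian tail probability averaged over the batch sequence, and $m$ is a time scale defined by a scalar inequality. The upper bound holds in every dimension. The lower bound is attained on an interval.

Our second contribution is the closed form for equal smoothness constants displayed in the abstract (Corollary~\ref{cor:equal}). For fixed $\eta$ and $M>0$ we also obtain the leading constant of the rate as $D\to\infty$.

Our third contribution describes the effect of batching. Spreading out the batch smoothness while keeping its mean fixed can only decrease the worst-case contraction coefficient (Theorem~\ref{thm:order}). Hence the largest smoothness constant can always be replaced by the mean, and this is sharp for small steps. On large domains, for batches that expand on average, the mixing time is $e^{\Theta(D^2)}$, $e^{\Theta(D)}$ or polynomial in $D$, according as the smallest batch Lipschitz constant is above, equal to or below one. Theorem~\ref{thm:regimes} gives the exact order in each case.

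\para{Relation to prior work on P-LMC.}
Altschuler and Talwar \cite{AT} showed that the mixing time is of order $D^2/\eta$ for smooth convex potentials. Bravo, Flores-Mella and Guzm\'an \cite{BFG} extended their method to expansive updates. The closest work is \cite{DA2}, which proves the upper and lower bounds in the second row of Table~\ref{tab}. For fixed $c=1+\eta M>1$ these differ by a factor $\log\Lambda$. For small steps neither is sharp: when $\Lambda\ge2$ and $\eta\le D^2/\Lambda^2$, our result shows that the upper bound is too large by a factor of order $\Lambda\log\Lambda$, and the lower bound is too small by a factor of order $D^2/(\eta\Lambda^2)$.

Two of our ingredients appear in these papers. The concave quadratic on an interval is the hard example in \cite{DA1,DA2}. The partial sums of the series $S$ in \eqref{eq:p} occur in the pathwise bound of \cite[Proposition~4]{DA2}, where they are applied to batches that contract on average.

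\begin{table}[t]
\centering
\caption{Orders of bounds on the worst-case total variation mixing time for equal smoothness constants, with $c=1+\eta M$ and $\Lambda\ge2$. Theorem~\ref{thm:main} gives matching bounds for unequal constants as well.}
\label{tab}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}
\hline
Reference & Upper bound & Lower bound\\
\hline
\cite{DA1} & $1/Q\big(cD/\sqrt{8\eta}\big)$ & none\\
\hline
\cite{DA2} & $\big(1+\frac{\log\Lambda}{\log c}\big)\sqrt\Lambda\,e^{\Lambda/8}$ & $\sqrt\Lambda\,e^{\Lambda/8}$\\
\hline
This paper & $\big(1+\frac{D^2}{\eta\Lambda^2}\big)\sqrt\Lambda\,e^{\Lambda/8}$ & $\big(1+\frac{D^2}{\eta\Lambda^2}\big)\sqrt\Lambda\,e^{\Lambda/8}$\\
\hline
\end{tabular}
\end{table}

\para{Relation to reflection coupling.}
Our starting point, Proposition~\ref{prop:scalar}, reduces the problem to one dimension using known tools. Reflection coupling goes back to Lindvall and Rogers \cite{LR}. It was applied to non-convex diffusions by Eberle \cite{Eb} and to projected Langevin algorithms by Lamperski \cite{Lam}. The comparison of a Gaussian iteration with a scalar chain is in Durmus et al.\ \cite[Proposition~6 and Corollary~7]{DEEGM}. We phrase it through moduli of continuity, as in Andrews and Clutterbuck \cite{AC}, and pass to an exit problem by Siegmund duality \cite{Sieg}. The main work here is to solve that exit problem uniformly in the batch distribution.

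\para{Relation to exit times and perpetuities.}
The exit problem concerns an autoregression with random coefficients. For constant coefficients, logarithmic asymptotics are known (see \cite{Jung}), and the absence of clustering at very high levels goes back to Berman \cite{Ber}. The form $m/p$ is the one suggested by Aldous's clumping heuristic \cite{Ald}; we identify $m$ and prove both bounds. The series $S$ is a perpetuity, and our estimates of it follow ideas of Kesten \cite{Kes} and of Goldie and Gr\"ubel \cite{GG}. Exit times in Kesten's regime, which underlie Theorem~\ref{thm:regimes}(c), were studied by Rhee, Ryu and Seo \cite{RRS}. We prove every estimate that we use.

\para{Notation.}
We write $[n]=\{1,\dots,n\}$. The variable $Z$ is standard Gaussian, $\varphi$ is its density, and $Q(t)=\Prb(Z\ge t)$ in dimension one. A function is $M$-smooth if its gradient is $M$-Lipschitz. We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if $x\lesssim y\lesssim x$. The constants are universal unless stated otherwise.

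\section{Preliminaries}

\subsection{$\sE_\gamma$-divergence and contraction}
For $\gamma\ge1$, the hockey-stick divergence is $\sE_\gamma(\mu\|\nu)=\sup_{\mathcal A}\{\mu(\mathcal A)-\gamma\nu(\mathcal A)\}$. It satisfies $\sE_\gamma\le\sE_1=\TV$. The total variation contraction coefficient of a Markov kernel is
$$\eta_1(\sK)=\sup_{\mu\ne\nu}\frac{\TV(\mu\sK,\nu\sK)}{\TV(\mu,\nu)}=\sup_{x,y}\TV\big(\sK(x,\cdot),\sK(y,\cdot)\big).$$
It is submultiplicative under composition of kernels.

\subsection{Projected Langevin Monte Carlo}
Fix $D>0$, a step size $\eta>0$, numbers $M_1,\dots,M_n>-1/\eta$, and a distribution $\beta$ on the nonempty subsets of $[n]$. Put
$$M_B=\frac1{|B|}\sum_{i\in B}M_i,\qquad c_B=1+\eta M_B,\qquad a=\frac{D}{\sqrt{8\eta}}.$$

\begin{definition}
An \emph{instance} consists of a dimension $d$, a compact convex set $\mathcal K\subset\mathbb R^d$ of diameter at most $D$, an initial law $\mu_0$ on $\mathcal K$, and potentials $u_1,\dots,u_n$ such that $x\mapsto x-\eta\nabla u_i(x)$ is $(1+\eta M_i)$-Lipschitz on $\mathcal K$. Its P-LMC chain is
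$$X_k=\Pi_{\mathcal K}\big(\psi_{B_k}(X_{k-1})+\sqrt{2\eta}\,Z_k\big),\qquad \psi_B(x)=x-\frac{\eta}{|B|}\sum_{i\in B}\nabla u_i(x),$$
where $\Pi_{\mathcal K}$ is the Euclidean projection, and $X_0\sim\mu_0$, the batches $B_k\sim\beta$ and the noises $Z_k\sim\mathcal N(0,I_d)$ are independent.
\end{definition}

The Lipschitz condition holds when $u_i$ is $M_i$-smooth, which is the assumption of \cite{DA1}. It also allows $M_i=0$ for smooth convex components and $M_i<0$ for smooth strongly convex ones, if $\eta$ is small enough. The map $\psi_B$ is $c_B$-Lipschitz.

All our lower bounds use the \emph{quadratic instance}
$$\mathcal K=[-D/2,D/2],\qquad u_i(x)=-M_ix^2/2,\qquad \mu_0=\delta_{D/2}.$$
When $M_i\ge0$ its components are $M_i$-smooth, so the lower bounds hold within the class considered in \cite{DA1}.

Let $\sK$ be the transition kernel, $\mu_k$ the law of $X_k$, and $\pi^\eta$ the stationary law. The last exists and is unique because $\eta_1(\sK)<1$ (Proposition~\ref{prop:scalar}). Define the worst-case divergence and mixing time by
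$$\Delta_\gamma(k)=\sup_{\text{instances}}\max\{\sE_\gamma(\mu_k\|\pi^\eta),\sE_\gamma(\pi^\eta\|\mu_k)\},\qquad T_\gamma(\varepsilon)=\min\{k:\Delta_\gamma(k)\le\varepsilon\}.$$
The bound of \cite[Theorem~1]{DA1} reads $\Delta_\gamma(k)\le\rho_{\gamma,\beta}^k$, where
$$\rho_{\gamma,\beta}=\sum_B\beta_B\,\sE_\gamma\big(\mathcal N(2ac_B,1)\,\|\,\mathcal N(0,1)\big),\qquad \rho_{1,\beta}=\sum_B\beta_B\,\Prb(|Z|<ac_B).$$

\section{Optimal Average-Case SDPI for Projected LMC}\label{sec:main}

This section identifies the best possible rate and evaluates it. Let $A_j=1/c_{B_j}$, and write $A$ for a generic copy. Consider the scalar autoregression
\begin{equation}\label{eq:W}
W_0=0,\qquad W_j=A_j(W_{j-1}+Z_j),
\end{equation}
where the $Z_j$ are standard real Gaussians, independent of each other and of the batches. Define
$$\tau=\min\{j:|W_j|\ge a\},\qquad s_k=\Prb(\tau>k).$$
Note that $s_1=\rho_{1,\beta}$. Reflection coupling and duality give the following reduction.

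\begin{proposition}\label{prop:scalar}
Every instance satisfies $\eta_1(\sK^k)\le s_k$, with equality for the quadratic instance. Consequently $s_{k+l}\le s_ks_l$, and for all $\gamma\ge1$ and $k\ge0$,
\begin{equation}\label{eq:sandwich}
\frac12-\frac\gamma2(1-s_k)\le\Delta_\gamma(k)\le s_k.
\end{equation}
Moreover, $\frac12\E\tau\le T_1(1/4)\le4\E\tau$.
\end{proposition}

Two explicit quantities determine the decay of $s_k$. The first is
\begin{equation}\label{eq:p}
p=2\,\E\,Q\Big(\frac a{\sqrt S}\Big),\qquad S=\sum_{j\ge1}\frac1{c_{B_1}^2\cdots c_{B_j}^2}\in(0,\infty].
\end{equation}
It is the long-run probability that $|W_j|\ge a$. The second, defined when $c_B\ge1$ on the support of $\beta$, is
\begin{equation}\label{eq:m}
m=\max\{t\in[1,1+a^2]:g(t)\le1\},\qquad g(t)=\sum_B\beta_B\min\Big\{t,\ a\sqrt t\,\frac{\eta M_B}{1+\eta M_B}\Big\}.
\end{equation}
The function $g$ is continuous and nondecreasing with $g(1)\le1$, so $m$ is well defined. It measures how long the noise can keep $W$ near the level $a$ against the inward drift. We now state the main result.

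\begin{theorem}\label{thm:main}
Assume that $M_B\ge0$ whenever $\beta_B>0$, as is the case when the $M_i$ are smoothness constants. Then $\lambda=\lim_ks_k^{1/k}$ exists, $0<\lambda<\rho_{1,\beta}$, and for all $\gamma\ge1$ and $k\ge0$,
\begin{equation}\label{eq:rate}
\Delta_\gamma(k)\le2\lambda^k,\qquad \Delta_1(k)\ge\tfrac12\lambda^k.
\end{equation}
With universal constants,
\begin{equation}\label{eq:gap}
1-\lambda\asymp\frac pm.
\end{equation}
Consequently, for all $\gamma\ge1$ and $0<\varepsilon\le1/4$,
$$\frac{m}{\gamma p}\lesssim T_\gamma(\varepsilon)\lesssim\frac mp\log\frac1\varepsilon,
\qquad\text{and}\qquad
T_1(\varepsilon)\asymp\frac mp\log\frac1\varepsilon\quad\text{if }\eta\le D^2.$$
\end{theorem}

\begin{proof}[Proof sketch]
As a function of the starting point, the survival probability of \eqref{eq:W} satisfies a three-point inequality that every step preserves. This gives $s_{k+l}\ge s_ks_l/2$, hence \eqref{eq:rate} and $1-\lambda\asymp1/\E\tau$. Each exit from $(-a,a)$ is followed on average by at least a constant times $m$ steps outside, so $\E\tau\gtrsim m/p$. Conversely, $p\,\E\tau$ is bounded by the expected excess of visits to the side of the exit over visits to the opposite side. We bound this excess by a constant times $m$, using a Lyapunov function of the form $\sinh(\vartheta w)+bw$. Appendix~\ref{app:main} contains the full proof.
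\end{proof}

By \eqref{eq:rate}, no rate smaller than $\lambda$ is valid in total variation for all instances. When the smoothness constants agree, $p$ and $m$ have closed forms. For $M\ge0$ put
$$\Lambda(M)=D^2\Big(M+\frac{\eta M^2}2\Big),\qquad
\mathsf T(M)=\Big(1+\frac{D^2}{\eta(1+\Lambda(M))^2}\Big)\sqrt{1+\Lambda(M)}\;e^{\Lambda(M)/8}.$$

\begin{corollary}\label{cor:equal}
If $M_i=M\ge0$ for all $i$, then $m/p\asymp\mathsf T(M)$. In particular, for $\eta\le D^2$ and $0<\varepsilon\le1/4$,
$$T_1(\varepsilon)\asymp\mathsf T(M)\log(1/\varepsilon).$$
\end{corollary}

For $\Lambda\lesssim1$ this is the convex rate $D^2/\eta$ of \cite{AT}. For large $\Lambda$ the prefactor changes at $\eta\asymp D^2/\Lambda^2$. Below this step size the mixing time is of order $(D^2/\eta)\Lambda^{-3/2}e^{\Lambda/8}$, and above it the order is $\sqrt\Lambda\,e^{\Lambda/8}$.

\subsection{From total variation to KL and $\chi^2$ mixing}
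The same number $\lambda$ gives the exact worst-case exponential rate for the KL and $\chi^2$-divergences.

\begin{corollary}\label{cor:chi}
Under the assumption of Theorem~\ref{thm:main}, let $\Gamma=\sum_B\beta_Be^{4a^2c_B^2}-1$. For every $k\ge1$, with suprema over instances,
$$\tfrac12\lambda^{2k}\le\sup\mathsf{KL}(\mu_k\|\pi^\eta)\le\sup\chi^2(\mu_k\|\pi^\eta)\le16\,\Gamma\lambda^{2k-2}.$$
\end{corollary}

\section{Batch Distributions and Mixing Regimes}\label{sec:batch}

We now examine how the rate depends on $\beta$. The first result compares two sampling schemes at every time $k$.

\begin{theorem}\label{thm:order}
Let $(M_i,\beta)$ and $(M_i',\beta')$ be two settings with the same $D$ and $\eta$. Suppose that
$$\sum_B\beta'_B\,\phi(M'_B)\le\sum_B\beta_B\,\phi(M_B)$$
for every nondecreasing concave $\phi$ on $(-1/\eta,\infty)$. Then $s_k'\le s_k$ for all $k$. In particular, for sampling without replacement, $s_k$ is nondecreasing in the batch size.
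\end{theorem}

\begin{corollary}\label{cor:mean}
Under the assumption of Theorem~\ref{thm:main}, let $\bar M=\sum_B\beta_BM_B$. For all $\gamma\ge1$ and $0<\varepsilon\le1/4$,
$$T_\gamma(\varepsilon)\lesssim\mathsf T(\bar M)\log(1/\varepsilon).$$
For $\gamma=1$ the reverse inequality also holds, with a universal constant, once $\eta$ is small enough in terms of $D$, $(M_i)$ and $\beta$.
\end{corollary}

At a fixed step size, the mean is no longer the right parameter on large domains. The chain then crosses the barrier during a run of its least expansive batches. Define
$$M_*=\min\{M_B:\beta_B>0\},\qquad c_*=1+\eta M_*,\qquad \beta_*=\sum_{B:\,M_B=M_*}\beta_B.$$

\begin{theorem}\label{thm:regimes}
Fix $\eta$, $(M_i)$ and $\beta$ with $\sum_B\beta_B\log c_B>0$. The following hold as $D\to\infty$, with constants depending on the fixed parameters.
\begin{itemize}
\item[(a)] If $c_*>1$, then $1-\lambda=(1+o(1))\,p$ and
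$$T_1(1/4)\asymp D^{1+\kappa}e^{\Lambda(M_*)/8},\qquad \kappa=\frac{\log(1/\beta_*)}{\log c_*}.$$
\item[(b)] If $c_*=1$, then
$$T_1(1/4)\asymp\exp\Big(\frac D2\sqrt{\frac{\log(1/\beta_*)}{\eta}}\Big).$$
\item[(c)] If $c_*<1$, then $T_1(1/4)\asymp D^\kappa$, where $\kappa$ is the positive solution of $\sum_B\beta_Bc_B^{-\kappa}=1$.
\end{itemize}
\end{theorem}

For equal constants $M>0$, part (a) gives the leading constant of the optimal rate:
$$1-\lambda\sim2Q\big(\sqrt\Lambda/2\big)\sim\sqrt{\frac{8}{\pi\Lambda}}\;e^{-\Lambda/8}.$$

\begin{example}
Let $M_1=M>0$ and $M_2=\dots=M_n=0$. This covers one non-convex component among convex ones. With the full batch, the worst-case mixing time is of order $De^{\Lambda(M/n)/8}=e^{\Theta(D^2)}$. With uniform batches of any size $b<n$ we have $\beta_*=1-b/n$, and the order drops to
$$\exp\Big(\frac D2\sqrt{\frac1\eta\log\frac n{n-b}}\Big).$$
The exponent is now linear in $D$ and does not involve $M$.
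\end{example}

\begin{remark}
As in \cite{AT,DA1,DA2}, convergence is to $\pi^\eta$, which itself depends on $\beta$. Faster mixing with smaller batches does not imply a smaller bias relative to the Gibbs distribution. Also, Theorem~\ref{thm:order} compares worst cases and need not apply to a particular potential.
\end{remark}

\section{Discussion and Future Work}

Under smoothness alone, the worst-case total variation mixing time of P-LMC is now known up to universal constants for every i.i.d.\ batch scheme. It depends on the whole distribution of $M_B$, through $p$ and $m$.

For $\gamma>1$ the result is less complete. At accuracy $1/4$ our two bounds differ by a factor of order $\gamma$, so they match for each fixed $\gamma$ but not uniformly in $\gamma$. We do not claim that the factor $\log(1/\varepsilon)$ is needed when $\gamma>1$, and for very large $\gamma$ the bound $\rho_{\gamma,\beta}^k$ of \cite{DA1} can be smaller than $2\lambda^k$. Finding the joint dependence on $\gamma$ and $\beta$ is a natural next problem. Another is to extend \eqref{eq:gap} to contracting batches and to dependent schemes such as random reshuffling.

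\appendices

\section{Proofs Omitted from Section~\ref{sec:main}}\label{app:main}

We measure lengths in units of $\sqrt{2\eta}$. The noise is then standard, $\mathcal K$ has diameter at most $2a$, and the constants $c_B$ are unchanged.

Write $\Prb_w$ for the law of \eqref{eq:W} started at $w$, and $\sR f(w)=\E f(A(w+Z))$ for its transition operator. Put $P_k=A_1\cdots A_k$ and $S_k=\sum_{j=1}^kP_j^2$, with $P_0=1$ and $S_0=0$. Under $\Prb_w$ we have $W_k=P_kw+\sum_{i\le k}A_i\cdots A_kZ_i$. Reversing the order of $A_1,\dots,A_k$ gives
\begin{equation}\label{eq:law}
W_k\overset{d}{=}P_kw+\sqrt{S_k}\,Z,\qquad\text{and hence}\qquad p_k:=\Prb_0(|W_k|\ge a)\uparrow p,
\end{equation}
where $Z$ is independent of the batches.

For an odd function $f$ of at most exponential growth,
\begin{equation}\label{eq:odd}
\E f(t+Z)=\int_0^\infty f(z)\,[\varphi(z-t)-\varphi(z+t)]\,dz,
\end{equation}
and the bracket is nonnegative for $t\ge0$. So an inequality on $[0,\infty)$ between odd functions is preserved by Gaussian convolution, and also by $\sR$.

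\subsection{Proof of Proposition~\ref{prop:scalar}}
Let $\Pi$ be the projection of $\mathbb R$ onto $[-a,a]$. Define
$$\sH h(y)=\sum_B\beta_B\,\E h(c_B\Pi y+Z),\qquad h_k=\sH^k\sgn.$$
Each $h_k$ is bounded, odd and nondecreasing. For such a function $h$, say that $f:\mathbb R^d\to\mathbb R$ has \emph{modulus} $h$ if $|f(x)-f(y)|\le h(\|x-y\|/2)$ for all $x,y$.

Suppose that $f$ is bounded and measurable with modulus $h$. Given $x\ne y$, choose coordinates so that $x=te_1$ and $y=-te_1$ with $t>0$. Let $z^*$ be the reflection of $z$ in $\{z_1=0\}$, and $\varphi_d$ the standard Gaussian density on $\mathbb R^d$. Then
$$\E f(x+Z)-\E f(y+Z)=\int_{z_1>0}[f(z)-f(z^*)]\,[\varphi_d(z-x)-\varphi_d(z-y)]\,dz.$$
The second bracket is nonnegative and $|f(z)-f(z^*)|\le h(z_1)$. By \eqref{eq:odd}, $\E f(\cdot+Z)$ has modulus $\E h(\cdot+Z)$.

Fix a measurable set $\mathcal A$ and put $f_k(x)=\sK^k(\Pi_{\mathcal K}x,\mathcal A)$. Then $f_0$ has modulus $\sgn$, and
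$$f_{k+1}(x)=\sum_B\beta_B\,\E f_k(\psi_B(\Pi_{\mathcal K}x)+Z).$$
Since $\|\psi_B(\Pi_{\mathcal K}x)-\psi_B(\Pi_{\mathcal K}y)\|\le c_B\min\{\|x-y\|,2a\}$, induction shows that $f_k$ has modulus $h_k$. Hence $\eta_1(\sK^k)\le h_k(a)$.

Next we claim that
\begin{equation}\label{eq:dual}
h_k(y)=\E[\sgn(y-W_k);\,\tau>k].
\end{equation}
This holds for $k=0$, and both sides are odd in $y$. On $\{\tau>k\}$ the law of $W_{k+1}$ is symmetric and has no atoms. So \eqref{eq:dual} for $k$ gives, for $y>0$,
$$h_{k+1}(y)=\E[\sgn(\Pi y-W_{k+1});\,\tau>k]=\Prb(\tau>k,\ |W_{k+1}|<\min\{y,a\})=\Prb(\tau>k+1,\ |W_{k+1}|<y).$$
By symmetry this is \eqref{eq:dual} for $k+1$. In particular $h_k(a)=s_k$. Thus $\eta_1(\sK^k)\le s_k$, and $\Delta_\gamma(k)\le s_k$ follows from $\sE_\gamma\le\TV$.

In the quadratic instance $\psi_B(x)=c_Bx$, so $h_k(y)=\E[\sgn X_k\mid X_0=y]$ for $|y|\le a$. Therefore $\sK^k(\pm a,[-a,0))=(1\mp s_k)/2$. This gives $\eta_1(\sK^k)=s_k$, and so $s_k$ is submultiplicative. The stationary law is symmetric by uniqueness and has no atom at $0$. Testing $\sE_\gamma(\pi^\eta\|\mu_k)$ on $[-a,0)$ gives the lower bound in \eqref{eq:sandwich}.

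Submultiplicativity yields
\begin{equation}\label{eq:block}
\E\tau=\sum_{j\ge0}s_j\le\frac{k}{1-s_k}\qquad(k\ge1).
\end{equation}
At $k=T_1(1/4)$, \eqref{eq:sandwich} gives $s_k\le1/2$, so $\E\tau\le2T_1(1/4)$. Markov's inequality gives $s_k\le\E\tau/(k+1)$, so $T_1(1/4)\le4\E\tau$. \qed

\subsection{The survival probability is almost multiplicative}
Call a nonnegative function on $\mathbb R$ \emph{bell-shaped} if it is even and nonincreasing on $[0,\infty)$. Dilations, mixtures and multiplication by $\mathbf 1_{(-a,a)}$ preserve this property. So does Gaussian convolution, because a bell-shaped function is a mixture of indicators of centered intervals and $\Prb(|w+Z|<r)$ decreases in $|w|$. Hence, for $k\ge1$, the sub-probability density $q_k$ of $W_k$ on $\{\tau>k\}$ is bell-shaped.

\begin{lemma}\label{lem:mult}
If $A\le1$, then $s_{k+l}\ge s_ks_l/2$ for all $k,l\ge1$. Also $s_2<s_1^2$.
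\end{lemma}

\begin{proof}
Let $v_l(w)=\Prb_w(|W_j|<a\text{ for }0\le j\le l)$. Then $v_0=\mathbf 1_{(-a,a)}$ and $v_{l+1}=\mathbf 1_{(-a,a)}\sR v_l$, so each $v_l$ is bell-shaped. We show that each $v_l$ satisfies
\begin{equation}\label{eq:three}
v(x)\le v(x-t)+v(x+t')\qquad\text{for all }x\in\mathbb R\text{ and }t,t'>0\text{ with }t+t'\le a.
\end{equation}
The constant function $1$ satisfies \eqref{eq:three}. The property is preserved by translations, by mixtures, and by $v\mapsto v(A\,\cdot)$ when $A\le1$. It is therefore preserved by $\sR$.

It remains to pass from a bell-shaped $v$ satisfying \eqref{eq:three} to $\tilde v=v\mathbf 1_{(-a,a)}$. By symmetry it suffices to consider $0\le x<a$. If $x+t'<a$, all three points lie in $(-a,a)$ and the inequality is unchanged. If $x+t'\ge a$, then $0\le x-t\le x$, so $\tilde v(x)\le\tilde v(x-t)$. This proves \eqref{eq:three} for every $v_l$.

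Taking $x=0$ gives $s_l\le v_l(t)+v_l(a-t)$ for $0<t<a$. Hence $a^{-1}\int_0^av_l\ge s_l/2$. Both $q_k$ and $v_l$ are nonincreasing on $[0,a]$, so Chebyshev's integral inequality gives
$$s_{k+l}=2\int_0^aq_kv_l\ge\Big(2\int_0^aq_k\Big)\Big(\frac1a\int_0^av_l\Big)\ge\frac{s_ks_l}2.$$
Finally, $v_1(w)<v_1(0)=s_1$ for $w\ne0$, so $s_2=\int q_1v_1<s_1^2$.
\end{proof}

\subsection{Lower bound on the exit time}
When $A\le1$, write $\xi=1-A$, $\xi_i=1-A_i$ and $\bar\xi=\E\xi$. Then
$$g(t)=t\,\E\min\{1,a\xi/\sqrt t\},\qquad P_j\ge1-\sum_{i\le j}\xi_i.$$

\begin{lemma}\label{lem:lower}
If $A\le1$, then $\E\tau\gtrsim m/p$.
\end{lemma}

\begin{proof}
Let $w\ge a$, and let $j$ be an integer in $[m/16,m/8]$, if there is one. In that case $m\ge8$ and $a^2\ge m-1\ge7m/8$. The variables $\zeta_i=\min\{1,a\xi_i/\sqrt m\}$ have mean $g(m)/m\le1/m$. By Markov's inequality, $\sum_{i\le j}\zeta_i<1/4$ with probability at least $1/2$. On this event each $\zeta_i$ equals $a\xi_i/\sqrt m$, so
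$$\sum_{i\le j}\xi_i\le\frac{\sqrt m}{4a}\le\frac13,\qquad P_jw\ge a-\frac{\sqrt m}4,\qquad \sqrt{S_j}\ge\frac23\sqrt j\ge\frac{\sqrt m}6.$$
By \eqref{eq:law}, $\Prb_w(W_j\ge a)\ge Q(3/2)/2$. There are at least $m/16-1$ such integers $j$. Adding the term $j=0$ and using symmetry, we obtain
$$\sum_{0\le j\le m/8}\Prb_w(|W_j|\ge a)\ge b_0m\qquad(|w|\ge a),\qquad b_0=Q(3/2)/32.$$
The strong Markov property at $\tau$ now gives, for every $k$,
$$b_0m\,\Prb(\tau\le k)\le\sum_{1\le j\le k+m/8}p_j\le(k+m/8)\,p.$$
Take $k=\lceil2\E\tau\rceil\le3\E\tau$. Then $\Prb(\tau\le k)\ge1/2$, so $b_0m/(2p)\le3\E\tau+m/8$.

Since $A\le1$, the process $W_j^2-j$ is a supermartingale. Optional stopping and Fatou's lemma give $a^2\le\E\tau$. Hence $m\le1+a^2\le2\E\tau$, and the lemma follows.
\end{proof}

\subsection{Upper bound on the exit time}
Let $\chi=\mathbf 1_{[a,\infty)}-\mathbf 1_{(-\infty,-a]}$. For $w\ge0$ define
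\begin{equation}\label{eq:G}
G(w)=\sum_{j\ge0}\sR^j\chi(w)=\sum_{j\ge0}\Prb\big(|\sqrt{S_j}\,Z-a|\le P_jw\big).
\end{equation}
The two series agree term by term, by \eqref{eq:law} and the symmetry of $Z$. The next lemma does not assume $A\le1$.

\begin{lemma}\label{lem:green}
Let $\bar A=\max\{1,1/c_*\}$, where $c_*=\min\{c_B:\beta_B>0\}$. Then:
\begin{itemize}
\item[(i)] $p\,\E\tau\le\E G(|W_\tau|)$.
\item[(ii)] $\Prb(|W_\tau|>\bar A(a+x))\le e^{-x^2/2}$ for $x\ge0$. In particular $\E|W_\tau|\le\bar A(a+2)$.
\item[(iii)] $\sR^j\chi(w)\le\E\min\{1,2P_jw/a\}$ for $w\ge0$ and $j\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $N_k(w)=\sum_{j=0}^{k-1}\Prb_w(|W_j|\ge a)$, an even function of $w$. For $w\ge0$, \eqref{eq:law} gives
$$\Prb_w(|W_j|\ge a)=\sR^j\chi(w)+2\Prb_w(W_j\le-a)\le\sR^j\chi(w)+p_j.$$
Thus $N_k(w)\le N_k(0)+G(|w|)$. By the strong Markov property,
$$N_k(0)=\E N_{(k-\tau)_+}(W_\tau)\le\E N_{(k-\tau)_+}(0)+\E G(|W_\tau|).$$
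Equivalently, $\E\sum_{j=(k-\tau)_+}^{k-1}p_j\le\E G(|W_\tau|)$. The inner sum tends to $p\tau$ as $k\to\infty$, and Fatou's lemma gives (i).

(ii) Condition on $\tau=j$, on $W_{j-1}=w\in(-a,a)$, on $A_j$, and on the side of the exit, say the upper side. Then $Z_j$ is a standard Gaussian conditioned on $Z_j\ge t:=a/A_j-w$. With $t_+=\max\{t,0\}$,
$$W_j=\max\{a,A_jw\}+A_j(Z_j-t_+).$$
So $W_j>\bar A(a+x)$ requires $Z_j>t_++x$. This has conditional probability at most $Q(t_++x)/Q(t_+)\le e^{-x^2/2}$, because $\varphi(u+x)\le e^{-x^2/2}\varphi(u)$ for $u\ge0$.

(iii) The case $j=0$ is immediate. A centered Gaussian $X$ of any positive variance has density at most $1/(x\sqrt{2\pi e})$ at $x>0$. Hence $\Prb(|X-a|\le y)\le2y/a$ for $y\le a/2$. For $y>a/2$ this bound is trivial. Apply it in \eqref{eq:G} conditionally on the batches.
\end{proof}

\begin{lemma}\label{lem:upper}
If $A\le1$, then $\E\tau\lesssim m/p$.
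\end{lemma}

\begin{proof}
\emph{Step 1: $p\,\E\tau\lesssim1+a^2$.}
Suppose first that $(1+a^2)\bar\xi\le1/4$, and let $j=\lfloor1+a^2\rfloor$. With probability at least $1/2$ we have $\sum_{i\le j}\xi_i\le1/2$, and then $S_j\ge j/4\ge a^2/4$. Hence $1-s_j\ge p_j\ge Q(2)$. By \eqref{eq:block}, $\E\tau\le(1+a^2)/Q(2)$.

Now suppose that $(1+a^2)\bar\xi>1/4$. If $a\ge1$, Lemma~\ref{lem:green}(iii) gives $G(w)\le2w/(a\bar\xi)$. If $a<1$, we use $S_j\ge A_1^2$ to bound the $j$th term of \eqref{eq:G}, for $j\ge1$, by
$$\E\frac{2P_jw}{\sqrt{2\pi S_j}}\le w(1-\bar\xi)^{j-1}.$$
This gives $G(w)\le1+w/\bar\xi$. In both cases Lemma~\ref{lem:green}(i) and (ii) give $p\,\E\tau\le6/\bar\xi\le24(1+a^2)$.

\emph{Step 2: a drift inequality.}
By Step 1 we may assume $m<(1+a^2)/2$. Then $a>1$, $m<a^2$ and $g(m)=1$. The last identity reads
\begin{equation}\label{eq:root}
\E\min\{1,a\xi/\sqrt m\}=1/m.
\end{equation}
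Put $\vartheta=1/(4\sqrt m)$. Then $\vartheta\le1/4\le\vartheta a$, and \eqref{eq:root} implies $\bar\xi\ge4\vartheta/a$.

Let $f(w)=\sinh(\vartheta w)$. Since $\sinh(x-y)\le e^{-y}\sinh x$ for $y\ge0$, we have for $w\ge0$
\begin{equation}\label{eq:sinh}
\sR f(w)=\E\big[e^{\vartheta^2A^2/2}\sinh(\vartheta Aw)\big]\le e^{\vartheta^2/2}\,\E[e^{-\vartheta\xi w}]\,f(w).
\end{equation}
For $w\ge a/2$, the inequality $1-e^{-x}\ge\frac12\min\{1,x\}$ and \eqref{eq:root} give
$$1-\E e^{-\vartheta\xi w}\ge\frac12\,\E\min\Big\{1,\frac{a\xi}{8\sqrt m}\Big\}\ge\frac1{16m}=\vartheta^2.$$
Therefore
$$f(w)-\sR f(w)\ge(1-e^{-\vartheta^2/2})f(w)\ge\tfrac14\vartheta^2f(w)\qquad(w\ge a/2).$$
For $0\le w<a/2$, \eqref{eq:sinh} and the convexity of $f$ on $[0,\infty)$ give
$$f(w)-\sR f(w)\ge-\vartheta^2f(w)\ge-2\vartheta^2f(a/2)\,w/a.$$
A linear term compensates for this loss. The function $L(w)=\vartheta f(a/2)\,w$ satisfies $L-\sR L=\bar\xi L\ge4\vartheta^2f(a/2)\,w/a$ for $w\ge0$. So $F=f+L$ satisfies
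\begin{equation}\label{eq:drift}
F-\sR F\ge\tfrac14\vartheta^2f(a)\,\chi\qquad\text{on }[0,\infty).
\end{equation}

\emph{Step 3: summation.}
Both sides of \eqref{eq:drift} are odd, so by \eqref{eq:odd} we may apply $\sR^j$ and sum over $j<k$. For the same reason $\sR^kF\ge0$ on $[0,\infty)$. Letting $k\to\infty$ gives
$$G(w)\le\frac{4F(w)}{\vartheta^2f(a)}=64m\,\frac{F(w)}{f(a)}.$$
For $w\ge a$ we have $L(w)\le2\sinh^2(\vartheta w/2)\le f(w)$. Hence
$$\frac{F(w)}{f(a)}\le\frac{2e^{\vartheta(w-a)}}{1-e^{-2\vartheta a}}\le\frac{2e^{(w-a)/4}}{1-e^{-1/2}}.$$
Lemma~\ref{lem:green}(ii), with $\bar A=1$, now gives $\E G(|W_\tau|)\lesssim m$. Lemma~\ref{lem:green}(i) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The assumption says that $A\le1$. By Proposition~\ref{prop:scalar} and Lemma~\ref{lem:mult}, $s_k$ is submultiplicative and $s_k/2$ is supermultiplicative. Fekete's lemma shows that $\lambda$ exists and equals both $\inf_{k\ge1}s_k^{1/k}$ and $\sup_{k\ge1}(s_k/2)^{1/k}$. Thus
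\begin{equation}\label{eq:fekete}
\lambda^k\le s_k\le2\lambda^k,\qquad s_1/2\le\lambda\le\sqrt{s_2}<s_1=\rho_{1,\beta}.
\end{equation}
Together with \eqref{eq:sandwich}, this proves \eqref{eq:rate}. Summing over $k$ gives
\begin{equation}\label{eq:mean}
\frac1{1-\lambda}\le\E\tau\le\frac2{1-\lambda},
\end{equation}
so \eqref{eq:gap} follows from Lemmas~\ref{lem:lower} and~\ref{lem:upper}.

By \eqref{eq:rate}, $T_\gamma(\varepsilon)\le\lceil\log(2/\varepsilon)/(1-\lambda)\rceil$. Since $1-s_k\le k(1-\lambda)$, \eqref{eq:sandwich} gives $T_\gamma(\varepsilon)\ge(1-2\varepsilon)/(\gamma(1-\lambda))$.

Finally, suppose that $\eta\le D^2$. Then $s_1\ge\Prb(|Z|<8^{-1/2})>1/4$, so $\lambda>1/8$ and $\log(1/\lambda)\asymp1-\lambda$. By \eqref{eq:rate},
$$T_1(\varepsilon)\ge\frac{\log(1/(2\varepsilon))}{\log(1/\lambda)}\gtrsim\frac mp\log\frac1\varepsilon.$$
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:equal}}
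Put $c=1+\eta M$, so that $\Lambda=4a^2(c^2-1)$. Then $S=1/(c^2-1)$, read as $\infty$ if $c=1$. Since $Q(x)\asymp e^{-x^2/2}/(1+x)$ for $x\ge0$,
$$p=2Q(\sqrt\Lambda/2)\asymp e^{-\Lambda/8}/\sqrt{1+\Lambda}.$$
With $\xi=1-1/c$, definition \eqref{eq:m} gives
$$m=\min\big\{1+a^2,\max\{1,(a\xi)^{-2}\}\big\}\asymp1+\frac{a^2}{(1+a^2\xi)^2}.$$
If $c\le2$, then $\Lambda=4c(c+1)a^2\xi\asymp a^2\xi$, so $m\asymp1+a^2/(1+\Lambda)^2$. If $c>2$, then $\xi>1/2$ and $\Lambda>12a^2$, so both sides of this last relation are of order one. Hence $m/p\asymp\mathsf T(M)$. \qed

\subsection{Proof of Corollary~\ref{cor:chi}}
The first inequality follows from Pinsker's inequality and \eqref{eq:rate}. The second is $\mathsf{KL}\le\chi^2$.

For the third, recall that $\chi^2(\mathcal N(x,I_d)\|\mathcal N(y,I_d))=e^{\|x-y\|^2}-1$. Joint convexity and data processing give $\chi^2(\nu\sK\|\pi^\eta\sK)\le\Gamma$ for every law $\nu$ on $\mathcal K$. Write $\mu_{k-1}-\pi^\eta=t(\nu_+-\nu_-)$, where $\nu_\pm$ are probability measures and $t=\TV(\mu_{k-1},\pi^\eta)\le2\lambda^{k-1}$. Then
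$$\mu_k-\pi^\eta=t\big[(\nu_+\sK-\pi^\eta)-(\nu_-\sK-\pi^\eta)\big].$$
The triangle inequality in $L^2(\pi^\eta)$ gives $\chi^2(\mu_k\|\pi^\eta)\le4t^2\Gamma$. \qed

\section{Proofs Omitted from Section~\ref{sec:batch}}

\subsection{Proof of Theorem~\ref{thm:order}}
By \eqref{eq:dual}, $\E h_k(y+Z)=\Prb(\tau>k,\ |W_k+Z|<y)$ for $y\ge0$. This is nondecreasing and concave in $y$, because $W_k+Z$ has a bell-shaped density on $\{\tau>k\}$. So for each $y\ge0$ the function $M\mapsto\E h_k((1+\eta M)\Pi y+Z)$ is nondecreasing and concave. The hypothesis then gives $\sH'h_k\le\sH h_k$ on $[0,\infty)$.

If $h'_k\le h_k$ on $[0,\infty)$, then \eqref{eq:odd} gives $h'_{k+1}=\sH'h'_k\le\sH'h_k\le h_{k+1}$ there. By induction, $s_k'=h_k'(a)\le h_k(a)=s_k$.

For the last claim, let $B$ be a uniform batch of size $b+1$, and obtain $B'$ by deleting a uniform element. Then $B'$ is uniform of size $b$ and $\E[M_{B'}\mid B]=M_B$. Jensen's inequality verifies the hypothesis. \qed

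\subsection{Proof of Corollary~\ref{cor:mean}}
By Jensen's inequality and Theorem~\ref{thm:order}, $s_k$ is at most its value for the constants $M_i\equiv\bar M$. The upper bound follows from \eqref{eq:sandwich}, \eqref{eq:gap}, \eqref{eq:fekete} and Corollary~\ref{cor:equal}.

If $\bar M=0$, then $c_B=1$ on the support of $\beta$ and the two values of $s_k$ coincide. Otherwise let $\eta\to0$, keeping the batch sequence fixed. We have $\log P_j=-\eta(1+O(\eta))\sum_{i\le j}M_{B_i}$, uniformly in $j$. The strong law of large numbers and comparison with geometric series give $2\eta\bar MS\to1$ almost surely. Hence $p\to2Q(D\sqrt{\bar M}/2)$.

For small $\eta$ we also have $a\xi\le1$, so $g(t)=a\bar\xi\sqrt t$ for $t\ge1$. Hence $\eta m\to\min\{D^2/8,\,8/(D\bar M)^2\}$. Both limits are positive and depend on $(M_i,\beta)$ only through $\bar M$. So the ratio of $m/p$ to its value for $M_i\equiv\bar M$ tends to one. Theorem~\ref{thm:main} and Corollary~\ref{cor:equal} give the lower bound. \qed

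\subsection{Proof of Theorem~\ref{thm:regimes}}
Constants in this proof may depend on $\eta$, $(M_i)$ and $\beta$, and $a\asymp D$ is large. In cases (a) and (b), $g(t)\to t\,\Prb(\xi>0)$ for each $t$ as $a\to\infty$, and $\Prb(\xi>0)>0$. So $m$ stays bounded, and $T_1(1/4)\asymp1/p$ by Theorem~\ref{thm:main}.

\para{Case (a): the order of $p$.}
Let $\bar S=1/(c_*^2-1)$, so that $S\le\bar S$ and $a^2/(2\bar S)=\Lambda(M_*)/8$. If $\beta_*=1$, then $S=\bar S$ and $p\asymp a^{-1}e^{-\Lambda(M_*)/8}$.

Otherwise let $J$ be the first index with $c_{B_J}\ne c_*$, so that $\Prb(J=j)=(1-\beta_*)\beta_*^{j-1}$. We have
$$c_*^{-2J}-P_J^2\le\bar S-S\le\sum_{j\ge J}c_*^{-2j}.$$
There are finitely many batches, so both bounds are of order $c_*^{-2J}$, and $S$ is bounded away from zero. Thus $1/S-1/\bar S\asymp c_*^{-2J}$. It follows that $p$ is bounded above and below by constant multiples of
$$a^{-1}e^{-\Lambda(M_*)/8}\sum_{j\ge1}\beta_*^j\exp(-ba^2c_*^{-2j}),$$
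for two constants $b>0$. Let $j_0=\lfloor\log a/\log c_*\rfloor$. The term $j=j_0$ is of order $\beta_*^{j_0}\asymp a^{-\kappa}$. The whole sum is at most $\beta_*^{j_0}\sum_{i\in\mathbb Z}\beta_*^i\exp(-bc_*^{-2i})$, and this series converges. Hence $p\asymp a^{-1-\kappa}e^{-\Lambda(M_*)/8}$.

\para{Case (a): the leading constant.}
The chain $|W_k|$ is stochastically monotone, since $|w+Z|$ is stochastically increasing in $|w|$. Conditioning a law on $[0,a)$ makes it stochastically smaller. By induction, the law of $|W_k|$ given $\tau>k$ is dominated by its unconditional law. So $\Prb(\tau=k+1\mid\tau>k)\le p_{k+1}\le p$, and therefore $1-\lambda\le p$.

In the other direction, \eqref{eq:mean} and Lemma~\ref{lem:green}(i) give $1-\lambda\ge p/\E G(U)$, where $U$ is a copy of $|W_\tau|$ independent of the variables in \eqref{eq:G}. The term $j=0$ of $\E G(U)$ equals one. For $j\ge1$, the $j$th term is at most
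$$\Prb\big(\sqrt{\bar S}\,|Z|+(U-a)\ge a(1-1/c_*)\big),$$
which tends to zero by Lemma~\ref{lem:green}(ii). By Lemma~\ref{lem:green}(ii) and (iii), it is also at most $6c_*^{-j}$ for $a\ge1$. Dominated convergence gives $\E G(U)\to1$.

\para{Case (b).}
Here $0<\beta_*<1$. Put $\ell=\log(1/\beta_*)$. An initial run of batches with $c_B=1$ shows that $\Prb(S\ge t)\ge\beta_*^{t+1}$ for $t\ge0$.

Let $J_0,J_1,\dots$ be the successive waiting times for a batch with $c_B>1$. They are i.i.d.\ geometric, and $\Prb(J_0\ge x)\le\beta_*^{x-1}$ for all real $x$. Let $r<1$ be the largest value of $c_B^{-2}$ among such batches. Then
$$S\le J_0+V,\qquad V=\sum_{i\ge1}r^iJ_i.$$
Since $\log\E e^{xJ_0}\lesssim x$ for $0\le x\le r\ell$, we have $\E e^{\ell V}<\infty$. Hence $\Prb(S\ge t)\le\beta_*^{t-1}\E e^{\ell V}$. Thus $\Prb(S\ge t)\asymp e^{-\ell t}$ uniformly in $t\ge0$, and
$$p=\Prb(S\ge a^2/Z^2)\asymp\E e^{-\ell a^2/Z^2}=e^{-a\sqrt{2\ell}}.$$
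The last step is the classical identity $\E e^{-x^2/(2Z^2)}=e^{-x}$ for $x\ge0$. Finally, $a\sqrt{2\ell}=\frac D2\sqrt{\ell/\eta}$.

\para{Case (c).}
The function $t\mapsto\E A^t$ is strictly convex, equals one at zero, has negative derivative there, and tends to infinity. So $\kappa$ is well defined, and $\E A^\alpha<1$ for $0<\alpha<\kappa$. By Proposition~\ref{prop:scalar} it suffices to prove $\E\tau\asymp a^\kappa$.

The martingale $P_j^\kappa$ tends to zero almost surely, since $\E\log A<0$. When stopped at the first time $P_j\ge a$, it is bounded by $(a/c_*)^\kappa$. Hence $\Prb(\sup_{j\ge1}P_j\ge a)\ge(c_*/a)^\kappa$ for $a>1$, and
$$p\ge2Q(1)\,\Prb(S\ge a^2)\gtrsim a^{-\kappa}.$$
For $0<\alpha<\min\{1,\kappa\}$, Lemma~\ref{lem:green}(iii) gives $G(w)\le(2w/a)^\alpha/(1-\E A^\alpha)$. By Lemma~\ref{lem:green}(i) and (ii), $\E\tau\lesssim1/p\lesssim a^\kappa$.

For the lower bound, choose instead $\alpha\in(0,\kappa)$ with $\alpha\ge\kappa-1$, and put $r=\E A^\alpha<1$. For some constant $C$ and all $w$,
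$$\E|A(w+Z)|^\kappa=\E|w+Z|^\kappa\le|w|^\kappa+C(1+|w|^\alpha),\qquad \E|A(w+Z)|^\alpha\le\frac{1+r}2|w|^\alpha+C.$$
So $\Psi(w)=|w|^\kappa+\frac{2C}{1-r}|w|^\alpha$ satisfies $\sR\Psi\le\Psi+C'$ for a constant $C'$. Optional stopping and Fatou's lemma give $a^\kappa\le\E\Psi(W_\tau)\le C'\,\E\tau$. \qed

\end{document}
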